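\documentclass{article}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\mypara}[1]{\smallskip\noindent\textbf{#1}}
\newcommand{\cc}[1]{\textnormal{\textsf{#1}}}
\newcommand{\GAX}{\textnormal{\textsc{gAXp}}}
\newcommand{\GCX}{\textnormal{\textsc{gCXp}}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\pth}{\mathrm{path}}
\newcommand{\Enc}{\mathrm{Enc}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\GF}{\mathbb{F}}

\title{Global Explanations of Decision Trees:\\ the Exact Trade-off between Time and Size}
\author{Claude}
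\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A global explanation of a classifier is a partial assignment of the features that forces a given class. Ordyniak, Paesani, Rychlicki, and Szeider showed that finding a smallest one for a decision tree is \cc{W[1]}-hard, and left open whether it is \cc{NP}-hard. We determine the time needed to solve or approximate this problem, up to the leading constant in the exponent. For a tree with $m$ leaves, an explanation within a factor $r\geq 1$ of the optimum can be found in time $m^{(\log m)/(4r-2)+O(1)}$. One with additive error $\alpha\log m$ can be found in time $m^{(1-\alpha)^2(\log m)/2+O(1)}$. Both constants are optimal, for every $r\geq1$ and every $0\leq\alpha<1$, unless satisfiability of polynomial-size CNF formulas of unbounded width can be decided in time $(2-\varepsilon)^N$. For ensembles of $\ell$ trees with arbitrary voting rules, the optimal exponents are exactly $\ell$ times as large. We also show that the exact problem is \cc{LOGSNP}-complete and \cc{W[2]}-complete. Under standard assumptions it is therefore neither polynomial nor \cc{NP}-hard.
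\end{abstract}

\section{Introduction}

Decision trees are the standard example of an interpretable model, because every branch is a rule that guarantees a decision. A branch need not be a shortest such rule, however. A \emph{global abductive explanation} for a class is any partial assignment of the features that forces this class \cite{Silva}. In Boolean terms it is an implicant, and a smallest one is the simplest correct rule that the model contains.

Barcel\'o et al.\ \cite{Barcelo} proposed to measure the interpretability of a model type by the complexity of explaining it. Ordyniak et al.\ \cite{OPRS} carried out this program for decision trees, sets, lists, diagrams, and their ensembles. Global explanations of decision trees are the anomaly in their classification. They prove \cc{W[1]}-hardness by a reduction that takes exponential time in the parameter, and they note that \cc{NP}-hardness is not known. The extended version \cite{PartI} leaves this unchanged. Behind the anomaly lies a quantitative question: how much computation does it take to find a rule of a given quality?

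\mypara{Contribution.}
We answer this question. For a tree with $m$ leaves, the time needed to approximate a smallest global explanation within the factor $r\geq1$, or within the additive error $\alpha\log m$ for $0\leq\alpha<1$, is
\[
 m^{\left(\frac{1}{4r-2}\pm o(1)\right)\log m}
 \qquad\text{and}\qquad
 m^{\left(\frac{(1-\alpha)^2}{2}\pm o(1)\right)\log m},
\]
respectively. Thus an optimal explanation costs $m^{(\log m)/2}$, a 2-approximation $m^{(\log m)/6}$, and a 3-approximation $m^{(\log m)/10}$. The upper bounds are unconditional. The lower bounds come from a lossless reduction: multiplying the exponent by $\lambda$ at any single point of either curve gives an algorithm for CNF satisfiability with running time $2^{(\lambda+\varepsilon)N}$. Both bounds extend to ensembles.

Two further results use no hypothesis about exponential time. First, the exact problem is \cc{LOGSNP}-complete and \cc{W[2]}-complete, which settles the question of \cite{OPRS}. Second, the branch to a shallowest leaf of the desired class has additive error at most $\log m$, and no polynomial-time algorithm achieves $(1-\varepsilon)\log m$ unless $\cc{FPT}=\cc{W[2]}$.

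\mypara{Related Work and Techniques.}
The closest earlier work is by Umans \cite{Umans99,Umans01}. He observed that every implicant of a DNF formula contains all but logarithmically many literals of some term. He showed that finding a shortest implicant of a DNF formula is complete for a class with $\log^2 n$ nondeterministic bits and a \cc{coNP} verifier, and that it is hard to approximate additively. His observation already yields some bound of the form $m^{O(\log m)}$ for trees, and it is the idea behind Theorem~\ref{th:leaf}. His hardness results do not transfer to trees, where implicants can be verified in polynomial time. Our algorithms rest on a finer fact: the literals of a smallest explanation that lie off a certain branch come from subtrees of geometrically decreasing size.

The lower bounds realize this geometric profile with a graded version of the selector trees of \cite{OPRS}. The main difficulty is to create a gap. We need \textsc{Hitting Set} instances with solution size $k=\Theta(\sqrt N)$, an arbitrary constant gap, a search space of size $2^{(1+\varepsilon)N}$, and only $2^{o(k)}$ sets. The tight reductions of Karthik et al.\ \cite{KLM} and Lin \cite{Lin} are designed for constant $k$. As in \cite{LRSW,GR,LZ}, each of our sets is the complement of a system of lists that contains no solution, and Lin and Zheng \cite{LZ} also combine this idea with list-recoverable codes. In those constructions a set records information on every part of a solution, which costs $2^{\Omega(k)}$ sets and would change our constants. We show that a polynomially small fraction of the lists is enough for a refutation. For this we prove an error-free variant of the local list recovery of tensor codes due to Hemenway, Ron-Zewi, and Wootters \cite{HRW}, who build on \cite{GGR}, and combine it with the lifted codes of Guo, Kopparty, and Sudan \cite{GKS}.

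\section{Preliminaries}

All logarithms are binary, and $[n]=\{1,\dots,n\}$.

\mypara{Hitting Sets and Complexity Classes.}
We refer to \cite{DF} for parameterized complexity. An instance of \textsc{Hitting Set} consists of a family $\FF$ of subsets of a universe $U$ and a budget $k$. It asks for at most $k$ elements that together meet every member of $\FF$. The problem is \cc{W[2]}-complete parameterized by $k$.

The class \cc{LOGSNP} was introduced by Papadimitriou and Yannakakis \cite{PY}, who showed that \textsc{Dominating Set} with budget $\log n$ is complete for it under polynomial-time reductions. By the usual budget-preserving reductions and padding, so is \textsc{Log Hitting Set}, the restriction of \textsc{Hitting Set} to $k\leq\log(|U|+|\FF|)$. The reader may take this as the definition of the class. We also use the following result, stated in \cite{LRSW} for the dual problem \textsc{Set Cover}.

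\begin{proposition}[{\cite[Theorem 12 and its proof]{LRSW}}]\label{pro:gap}
For every constant $C$, it is \cc{W[2]}-hard, parameterized by $k$, to distinguish families with a hitting set of size at most $k$ from families with no hitting set of size at most $Ck$.
\end{proposition}

\mypara{Satisfiability.}
Let $\theta$ be the infimum of all $\lambda$ such that, for every constant $d$, satisfiability of CNF formulas with $N$ variables and at most $N^d$ clauses can be decided in time $O(2^{\lambda N})$. The width of the clauses is unrestricted. \emph{CNF-SETH} is the hypothesis $\theta=1$ (cf.\ \cite{PW}). A refutation of the Exponential Time Hypothesis has recently been announced (see the discussion in \cite{LZ}). That hypothesis and its usual strong form concern formulas of constant width, and we use neither. To our knowledge, no bound $\theta<1$ is known. We state our main lower bound as a reduction, which holds whatever the value of $\theta$.

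\mypara{Examples and Models.}
Features are binary. An \emph{example} assigns a value to every feature, and a \emph{model} maps examples to the classes $0$ and $1$. A \emph{literal} has the form $(f=z)$ for a feature $f$ and $z\in\{0,1\}$. A \emph{partial example} is a consistent set $\tau$ of literals. We write $\tau|_F$ for the set of its literals on features in $F$.

\mypara{Decision Trees.}
A \emph{decision tree} (DT) is a rooted binary tree whose inner nodes test features and whose leaves carry classes. Its \emph{size} is its number of leaves. We assume that no feature is tested twice on a branch, which can be ensured in polynomial time. Every edge corresponds to a literal, and $\pth(v)$ is the set of literals on the path from the root to the node $v$. A DT is \emph{ordered} if all branches respect one linear order of the features.

For every inner node we designate as \emph{light} one child whose subtree has at most half of the leaves below that node. The edge to this child is also called light. A branch of a DT of size $m$ contains at most $\log m$ light edges.

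\mypara{Ensembles.}
An \emph{ensemble} $\EE$ consists of DTs $\TT_1,\dots,\TT_\ell$ and a \emph{voting rule} $\{0,1\}^\ell\to\{0,1\}$, which is applied to their outputs. The rule may be any polynomial-time computable function, such as a weighted vote, and running times omit the cost of evaluating it. A \emph{majority ensemble}, or random forest, has an odd number of trees and uses the majority rule. A \emph{unanimity ensemble} outputs $1$ exactly if all its trees do. A unanimity ensemble of $q$ trees becomes an equivalent majority ensemble of $2q-1$ trees if we add $q-1$ trees that always output $0$.

\section{Considered Problems and Parameters}

A partial example $\tau$ is a \emph{global abductive explanation}, or simply an \emph{explanation}, for the class $c$ if the model assigns $c$ to every example that agrees with $\tau$. For instance, let a DT test $y$ at the root, and then compute $x$ if $y=0$ and $x\lor z$ if $y=1$. All its $1$-leaves have depth at least two, but $\{(x=1)\}$ is an explanation for class $1$. For a model type $\mathcal M$, we study the cardinality-minimal problem of \cite{OPRS}.

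\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}
$\mathcal M$-\GAX\\[2pt]
\textsc{Instance}: A model $M\in\mathcal M$, a class $c$, and an integer $k$.\\
\textsc{Question}: Does $c$ have an explanation w.r.t.\ $M$ with at most $k$ literals?
\end{minipage}}
\end{center}

A global \emph{contrastive} explanation for $c$ is an explanation for $1-c$. Hence all our results also hold for the corresponding problem $\mathcal M$-\GCX.

We write $\opt$ for the size of a smallest explanation, with $\opt=\infty$ if there is none. An algorithm has \emph{ratio} $r$ (\emph{additive error} $g$) if it returns an explanation of size at most $r\cdot\opt$ (at most $\opt+g$) whenever $\opt<\infty$. Throughout, $\ell$ is the number of trees, $m\geq2$ is the size of a largest tree, and
\[ \mu=\log m. \]

\section{Overview of Results}

Table~\ref{tab:results} summarizes the trade-offs. Setting $\ell=1$ gives the results for a single DT, and setting $r=1$ or $\alpha=0$ gives the exact problem. In the first two rows, the lower bounds hold for every fixed $\ell$, already for unanimity ensembles of ordered DTs. For majority ensembles and ratio $r$, they determine the exponent up to a factor smaller than two.

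\begin{table}[htb]
\centering
\begin{tabular}{@{}lllll@{}}
\toprule
voting rule & size found & time & what is optimal & theorems\\
\midrule
any & $r\cdot\opt$ & $m^{\ell\mu/(4r-2)+O(\ell)}$ & exponent (CNF-SETH) & \ref{th:upper}, \ref{th:lower}\\
any & $\opt+\alpha\ell\mu$ & $m^{\ell(1-\alpha)^2\mu/2+O(\ell)}$ & exponent (CNF-SETH) & \ref{th:upper}, \ref{th:lower}\\
majority & $\opt+\frac{\ell+1}{2}(\mu+\log\ell)$ & $m^{O(\ell)}$ & error ($\cc{FPT}\neq\cc{W[2]}$) & \ref{th:leaf}, \ref{th:threshold}\\
\bottomrule
\end{tabular}
\caption{Global explanations for $\ell$ trees of size at most $m=2^\mu$, for fixed $r\geq1$ and $0\leq\alpha<1$. Optimality refers to the coefficient of $\mu$ and holds under the hypothesis in parentheses.}
\label{tab:results}
\end{table}

Theorem~\ref{th:complete} gives the two completeness results. Theorem~\ref{th:count} shows that the constant $1/2$ is also optimal, without any hypothesis, for the task of listing all smallest explanations.

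\section{Algorithmic Results}

A partial example $\tau$ is an explanation for $c$ if and only if the vote is $c$ for every tuple of leaves $v_1,\dots,v_\ell$, one from each tree, such that $\tau\cup\bigcup_i\pth(v_i)$ is consistent. So explanations can be tested in time $m^{O(\ell)}$, and it remains to produce few candidates.

\subsection{The Structure of Smallest Explanations}

In this subsection, $m\geq 1$ may be any real upper bound on the sizes of the trees. Put $d=\lfloor\log m\rfloor$.

Let $\tau$ be an explanation for $c$ w.r.t.\ $\EE$. The \emph{descent} of $\tau$ starts with a set $\rho=\emptyset$ of literals and with $v_i^0$ being the root of $\TT_i$. In round $j=1,\dots,d$, it treats the trees one after another. In $\TT_i$ it walks down from $v_i^{j-1}$ according to $\tau\cup\rho$, for as long as $\tau\cup\rho$ assigns the tested feature. If the walk reaches a leaf, this leaf is $v_i^j$. Otherwise it stops at a node with an unassigned feature, and $v_i^j$ is the light child of that node. We then call the edge to $v_i^j$ \emph{chosen} and add its literal to $\rho$.

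Let $\rho_j$ be the value of $\rho$ after round $j$, let $\pi_j=\bigcup_i\pth(v_i^j)$, and let $F_j$ be the set of features tested in the subtrees rooted at $v_1^j,\dots,v_\ell^j$. Then $\rho_j$ is disjoint from $\tau$, the set $\tau\cup\rho_j$ is consistent, and $\rho_j\subseteq\pi_j\subseteq\tau\cup\rho_j$. Our first lemma shows that every round yields another explanation.

\begin{lemma}\label{lem:descent}
For every $j$ with $0\leq j\leq d$:
\begin{enumerate}[(1)]
\item The subtree rooted at $v_i^j$ has at most $m/2^j$ leaves. Hence $|F_j|\leq\ell m/2^j$ and $F_d=\emptyset$.
\item The set $\tau_j=\pi_j\cup\tau|_{F_j}$ is an explanation for $c$, and $|\tau_j\setminus\tau|\leq\ell j$.
\end{enumerate}
\end{lemma}
\begin{proof}
The node $v_i^j$ is a leaf or lies below $j$ light edges. This gives (1), since $1\leq m/2^d<2$.

For (2), note that $\tau_j\setminus\tau=\rho_j$ has at most $\ell j$ elements. Let $e$ be an example that agrees with $\tau_j$, and obtain $e'$ by overwriting $e$ with $\tau$. Since $\tau\cup\tau_j$ is consistent, $e'$ agrees with $\tau_j$ as well. Thus both examples reach $v_i^j$ in $\TT_i$. They coincide on $F_j$, so they reach the same leaf in every tree. Therefore $\EE(e)=\EE(e')=c$.
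\end{proof}

A smallest explanation cannot be larger than any $\tau_j$. This restricts where its literals can occur.

\begin{lemma}\label{lem:structure}
Let $\tau$ be a smallest explanation, let $k\geq 0$ be an integer with $|\tau|\leq\ell k$, and let $u=\min\{k,d\}$. Then
\[ \tau=(\pi_d\setminus\rho_d)\cup Z_0\cup\dots\cup Z_{u-1}, \]
where the union is disjoint and $Z_j$ consists of at most $\ell$ literals on features in $F_j$.
\end{lemma}
\begin{proof}
We have $\tau\cap\pi_d=\pi_d\setminus\rho_d$. Let $A=\tau\setminus\pi_d$, and let $A_j$ be the set of literals in $A$ whose feature is not in $F_j$. Then $A_0\subseteq\dots\subseteq A_d=A$. Since $\pi_j\subseteq\pi_d$, we have $A_j\subseteq\tau\setminus\tau_j$. From $|\tau|\leq|\tau_j|$ and Lemma~\ref{lem:descent} we obtain
\[ |A_j|\leq|\tau\setminus\tau_j|\leq|\tau_j\setminus\tau|\leq\ell j. \]
In particular, $|A|\leq\ell u$. Order $A$ so that every $A_j$ is a prefix, and let $Z_j$ contain the literals at the positions $\ell j+1,\dots,\ell(j+1)$, as far as they exist. Then $Z_j$ is disjoint from $A_j$, so its features lie in $F_j$.
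\end{proof}

The next lemma turns this description into an enumeration.

\begin{lemma}\label{lem:list}
Let $u=\min\{k,d\}$. One can list at most $m^{6\ell}\,2^{\ell(u\log m-u^2/2)}$ sets of literals, in polynomial time per set, such that the list contains all smallest explanations whenever $\opt\leq\ell k$.
\end{lemma}
\begin{proof}
For each tree, guess the leaf $v_i^d$ and the subset of the light edges on its branch that are chosen. There are at most $m^{2\ell}$ guesses. A guess determines $\pi_d$, $\rho_d$, and all $F_j$, because $v_i^j$ is the lower end of the $j$-th chosen edge of $\TT_i$, or $v_i^d$ if there is no such edge. For every guess, $|F_j|\leq\ell m/2^j$.

Next guess the sets $Z_j$ of Lemma~\ref{lem:structure}. For $x\geq\ell$, a set with at most $x$ elements has at most $(3x/\ell)^\ell$ subsets of size at most $\ell$. So there are at most $(6m/2^j)^\ell$ choices for $Z_j$. Finally,
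\[ \prod_{j=0}^{u-1}(6m/2^j)^\ell=(6\sqrt2)^{\ell u}\,2^{\ell(u\log m-u^2/2)}\leq m^{4\ell}\,2^{\ell(u\log m-u^2/2)}. \qedhere\]
\end{proof}

\subsection{Trading Size for Time}

The first rounds of the descent are the most expensive ones to guess. We can skip $g$ of them at the price of $\ell g$ literals.

\begin{lemma}\label{lem:skip}
Let $k\geq1$ and $0\leq g\leq\lfloor\mu\rfloor$ be integers, and let $u=\min\{k,\lfloor\mu\rfloor-g\}$. There is an algorithm with running time $m^{O(\ell)}\,2^{\ell(u(\mu-g)-u^2/2)}$ that returns an explanation or nothing. If $\opt\leq\ell k$, it returns an explanation of size at most $\opt+\ell g$.
\end{lemma}
\begin{proof}
Consider all tuples of nodes $v_1,\dots,v_\ell$, one from each tree, whose subtrees have at most $m/2^g$ leaves and for which $\pi=\bigcup_i\pth(v_i)$ is consistent. There are at most $(2m)^\ell$ tuples. For each, form an ensemble $\EE'$ from these subtrees by resolving all tests of features assigned by $\pi$. It computes the restriction of $\EE$ by $\pi$. Apply Lemma~\ref{lem:list} to $\EE'$ with the size bound $m/2^g$, and test $\pi\cup\tau'$ for every listed set $\tau'$. Return a smallest explanation found. The running time is as stated.

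Let $\tau$ be a smallest explanation w.r.t.\ $\EE$, suppose that $|\tau|\leq\ell k$, and consider the tuple $v_1^g,\dots,v_\ell^g$ of its descent. By Lemma~\ref{lem:descent}, $\tau_g\setminus\pi_g$ is an explanation w.r.t.\ $\EE'$. It is a subset of $\tau$, so the list contains a smallest explanation $\tau'$ w.r.t.\ $\EE'$. Then $\pi_g\cup\tau'$ is an explanation w.r.t.\ $\EE$ of size at most $|\tau_g|\leq\opt+\ell g$.
\end{proof}

Both upper bounds now follow by choosing $k$ and $g$.

\begin{theorem}\label{th:upper}
Fix $r\geq1$ and $0\leq\alpha\leq1$. For ensembles of $\ell$ DTs with any voting rule, there are algorithms with
\begin{enumerate}[(1)]
\item ratio $r$ and running time $m^{\ell\mu/(4r-2)+O(\ell)}$, and
\item additive error $\alpha\ell\mu$ and running time $m^{\ell(1-\alpha)^2\mu/2+O(\ell)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
If $\opt$ is finite, then $\opt\leq\ell m$. For (2), use Lemma~\ref{lem:skip} with $k=m$ and $g=\lfloor\alpha\mu\rfloor$, and note that
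\[ u(\mu-g)-u^2/2\leq(\mu-g)^2/2\leq((1-\alpha)\mu+1)^2/2. \]

For (1), use Lemma~\ref{lem:skip} for every $k\in[m]$ with $g=\min\{\lfloor\mu\rfloor,\lfloor(r-1)(k-1)\rfloor\}$, and return the best result. For the least $k\in[m]$ with $\opt\leq\ell k$, we have $\ell g\leq(r-1)\opt$, so the ratio is $r$. If $g=\lfloor\mu\rfloor$, then $u=0$. Otherwise $g\geq(r-1)u-r$, and hence
\[ u(\mu-g)-\frac{u^2}{2}\leq u(\mu+r)-\Bigl(r-\frac12\Bigr)u^2\leq\frac{(\mu+r)^2}{4r-2}=\frac{\mu^2}{4r-2}+O(\mu). \qedhere\]
\end{proof}

In a majority ensemble, only the trees of one majority have to be fixed. The following is the counting argument of Umans \cite{Umans99}, applied to all trees at once.

\begin{theorem}\label{th:leaf}
For majority ensembles of $\ell=2q-1$ DTs, additive error $q\log(\ell m)$ can be achieved in time $m^{O(\ell)}$. For a single DT, the branch to a shallowest $c$-leaf has at most $\opt+\log m$ literals.
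\end{theorem}
\begin{proof}
Return a smallest consistent union of the branches to $q$ leaves of class $c$ in distinct trees. Every such union is an explanation. Let $\tau$ be a smallest explanation, and extend it to an example uniformly at random. A leaf whose branch has more than $\log(\ell m)$ literals outside $\tau$ is reached with probability less than $1/(\ell m)$. So some extension reaches no such leaf in any tree. At least $q$ trees vote $c$ on it, and the union of $q$ of their branches has at most $|\tau|+q\log(\ell m)$ literals.
\end{proof}

\subsection{A Reduction to Hitting Set}

Lemma~\ref{lem:structure} also provides the membership part of our completeness results.

\begin{lemma}\label{lem:member}
An instance $(\TT,c,k)$ of \textnormal{DT}-\GAX{} can be transformed in polynomial time into an equivalent instance of \textnormal{\textsc{Hitting Set}} with budget at most $\min\{k,\mu\}+1$.
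\end{lemma}
\begin{proof}
Let $u=\min\{k,\lfloor\mu\rfloor\}$. A \emph{core} is a set of at most $k$ literals obtained from a branch by deleting the literals of some light edges. There are at most $m^2$ cores. By Lemma~\ref{lem:structure}, we have a yes-instance if and only if some explanation consists of a core $x$ and at most $\min\{u,k-|x|\}$ further literals.

Let $G_0$ be the set of cores. Let $G_1,\dots,G_u$ be copies of the collection of all sets with at most one literal on the features of $\TT$. For $i<j$, call a pair $x\in G_i$, $y\in G_j$ \emph{forbidden} if $x\cup y$ is inconsistent, or if $i=0$, $y\neq\emptyset$, and $j>k-|x|$. The universe is the disjoint union of the $G_i$, the budget is $u+1$, and the family contains:
\begin{itemize}
\item every $G_i$;
\item the set $(G_i\cup G_j)\setminus\{x,y\}$ for every forbidden pair $x\in G_i$, $y\in G_j$;
\item for every leaf $v$ of class $1-c$, the set of all elements that are inconsistent with $\pth(v)$.
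\end{itemize}
The sets of the first kind force a solution to pick exactly one element of each $G_i$. Those of the second kind then say that no forbidden pair is picked, so the union of the picked elements is consistent and has at most $k$ literals. Those of the third kind say that this union is an explanation. Conversely, an explanation of the above form gives a solution by placing its further literals in $G_1,G_2,\dots$ and picking $\emptyset$ in the remaining groups.
\end{proof}

\section{Hardness Results}

All our reductions use the following lemma. It refines the selector trees in the \cc{W[1]}-hardness proof of \cite{OPRS} by giving each set its own \emph{level}. An explanation may ignore a set, but it then has to spend more literals than the level of that set.

\begin{lemma}\label{lem:selector}
Let $\FF$ be a non-empty indexed family of subsets of $U$, and let $p:\FF\to\{0,\dots,h\}$. One can construct an ordered DT of size at most
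\[ 2^{h+1}|\FF|+\sum_{S\in\FF}2^{p(S)}|S|, \]
in time polynomial in this bound, whose features are the elements of $U$ and new \emph{selectors}, such that:
\begin{enumerate}[(1)]
\item Setting the elements of a hitting set of $\FF$ to $1$ is an explanation for class $1$.
\item If an explanation for class $1$ sets no element of $S\in\FF$ to $1$, then it assigns at least $p(S)+1$ selectors.
\end{enumerate}
\end{lemma}
\begin{proof}
Take a complete binary tree of height $h+\lceil\log|\FF|\rceil$ with a different selector at every inner node and class $1$ at every leaf. Below each node of depth $h$, reserve one leaf for every member of $\FF$. For every $S\in\FF$ and every node of depth $p(S)$, replace one leaf below that node that is reserved for $S$ by a chain computing $\bigvee_{f\in S}f$. The chain tests the elements of $S$ in a fixed order of $U$ and has $|S|+1$ leaves. The tree is ordered, satisfies the size bound, and has property (1).

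For (2), let $\tau$ be the explanation. We show by induction on $j$ that if $v$ has depth $p(S)-j$ and $\pth(v)$ is consistent with $\tau$, then $\tau$ assigns at least $j+1$ selectors in the subtree of $v$. For $j=0$, the subtree contains a chain for $S$. If $\tau$ assigned no selector in the subtree, the branch to the $0$-leaf of this chain would be consistent with $\tau$. Now let $j\geq1$. If $\tau$ assigns the selector of $v$, the induction hypothesis for one child gives $1+j$ selectors. Otherwise it applies to both children and gives $2j\geq j+1$ selectors. The case $j=p(S)$ is (2).
\end{proof}

\subsection{Completeness and Polynomial-Time Approximation}

Equal levels suffice to classify the exact problem.

\begin{theorem}\label{th:complete}
\textnormal{DT}-\GAX{} is \cc{LOGSNP}-complete, and it is \cc{W[2]}-complete parameterized by $k$. It is not \cc{NP}-hard unless $\cc{NP}\subseteq\cc{DTIME}(n^{O(\log n)})$. The same holds for ordered DTs and for majority ensembles of any fixed number of DTs.
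\end{theorem}
\begin{proof}
Membership follows from Lemma~\ref{lem:member}, after padding the universe with unused elements. An ensemble of $\ell$ trees can first be turned into one DT of size at most $m^\ell$ by stacking its trees. The statement on \cc{NP}-hardness follows from Theorem~\ref{th:upper}.

For hardness, apply Lemma~\ref{lem:selector} to an instance $(U,\FF,k)$ of \textsc{Hitting Set}, with $h=k$ and all levels equal to $k$. Class $1$ has an explanation of size at most $k$ if and only if $\FF$ has a hitting set of that size. The tree has size at most $2^k|\FF|(|U|+2)$. So this is an fpt-reduction, and it is polynomial for \textsc{Log Hitting Set}. Adding equally many constant trees of each class extends it to majority ensembles.
\end{proof}

Higher levels preserve a gap, which shows that Theorem~\ref{th:leaf} cannot be improved.

\begin{theorem}\label{th:threshold}
Fix $q\geq1$ and $0\leq\alpha<1$. Unless $\cc{FPT}=\cc{W[2]}$, no polynomial-time algorithm for majority ensembles of $2q-1$ ordered DTs has additive error $\alpha q\mu$, and none has a constant ratio.
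\end{theorem}
\begin{proof}
Let $C\geq5/(1-\alpha)$ be an integer. Take an instance $(U,\FF,k)$ from Proposition~\ref{pro:gap} with $k\geq1$ and $n=|U|+|\FF|\geq2$. Form the disjoint union of $z=\lceil(\log n)/k\rceil$ copies, and let $k'=zk$, so that $\log n\leq k'\leq k+\log n$. Apply Lemma~\ref{lem:selector} with all levels equal to $h=Ck'$. The tree has size
\[ m\leq2^hn^4\leq2^{(C+4)k'}\leq(2^kn)^{C+4}. \]
Take the unanimity ensemble of $q$ copies of this tree on disjoint features, and turn it into a majority ensemble. For class $1$, we have $\opt\leq qk'$ in the yes-case and $\opt>Cqk'$ in the no-case. Since $qk'+\alpha q\mu\leq(5+\alpha C)qk'\leq Cqk'$, additive error $\alpha q\mu$ distinguishes the two cases in fpt-time. So does any ratio at most $C$, and $C$ can be arbitrarily large.
\end{proof}

The next theorem is the simplest use of different levels. Its proof is the model for the reduction in Section~\ref{ssec:lower}.

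\begin{theorem}\label{th:count}
The maximum number of smallest explanations for a class, over all DTs of size at most $m$, is $m^{(1/2\pm o(1))\log m}$.
\end{theorem}
\begin{proof}
The upper bound is Lemma~\ref{lem:list}. For the lower bound, let $k$ be the largest integer with $k2^{k+2}\leq m$. Apply Lemma~\ref{lem:selector} with $h=k$ to disjoint sets $W_1,\dots,W_k$, where $W_j$ has $2^j$ elements and level $k+1-j$. The tree has size at most $k2^{k+2}$. If $W_j$ is the first set in which an explanation for class $1$ sets no element to $1$, then this explanation has at least $(j-1)+(k+2-j)>k$ literals. Hence $\opt=k$, and each of the $2^{k(k+1)/2}$ choices of one element per set gives a smallest explanation.
\end{proof}

\subsection{Local Refutations of Unsatisfiable Formulas}

To create a gap, we encode the assignments of a formula with almost no redundancy. An explanation that is too large by a constant factor will specify a short list of symbols for a typical position of the encoding. We need to recognize from very few of these lists that they contain no satisfying assignment.

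Let $\GF$ be the field with $Q=2^\sigma$ elements, also viewed as the vector space $\GF_2^\sigma$. A \emph{word} is a map from a set of \emph{positions} to $\GF$. A \emph{list assignment} gives a set $L_p\subseteq\GF$ for each position $p$. The \emph{weight} of a set $J$ of positions is $\sum_{p\in J}(1+|L_p|)$. A word $f$ \emph{fits on} $J$ if $f(p)\in L_p$ for all $p\in J$.

We start with two known ingredients, and include proofs of the versions that we need. The first is the argument of Zyablov and Pinsker \cite{ZP} for random linear codes.

\begin{lemma}\label{lem:inner}
Fix $0<\gamma<1$. For all large $\sigma$, one can find in time $2^{O(\sigma^2Q^2)}$ an $\GF_2$-linear space $\CC_0$ of words $\GF\to\GF$, of codimension at most $\lceil\gamma\sigma Q\rceil$, such that:
\begin{enumerate}[(1)]
\item Distinct words of $\CC_0$ differ in more than $\gamma Q/2$ positions.
\item For every $w\in[\sigma]$ and every list assignment of total weight at most $wQ$, at most $2^{\lceil8w/\gamma\rceil}$ words of $\CC_0$ fit on all positions.
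\end{enumerate}
\end{lemma}
\begin{proof}
Let $\CC_0$ be the kernel of a uniformly random binary matrix with $\lceil\gamma\sigma Q\rceil$ rows and $\sigma Q$ columns. Any $d$ linearly independent words all lie in $\CC_0$ with probability at most $2^{-d\gamma\sigma Q}$. At most $2^{Q+\gamma\sigma Q/2}$ words have at most $\gamma Q/2$ non-zero symbols. So (1) fails with probability at most $2^{Q-\gamma\sigma Q/2}$.

For (2), fix $w$ and let $d=\lceil8w/\gamma\rceil$. There are at most $(Q^2+1)^{wQ}\leq2^{3w\sigma Q}$ list assignments. By the inequality of arithmetic and geometric means, at most $w^Q\leq2^{\gamma\sigma Q/2}$ words fit each of them. If (2) fails, then $d$ linearly independent fitting words lie in $\CC_0$. This has probability at most $2^{3w\sigma Q-d\gamma\sigma Q/2}\leq2^{-w\sigma Q}$. The failure probabilities sum to less than $1$, and exhaustive search finds a suitable matrix in the stated time.
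\end{proof}

The second ingredient is a lifted Reed--Solomon code. A \emph{line} in $\GF^8$ is a set $\{a+tb:t\in\GF\}$ with $b\neq0$.

\begin{lemma}[\cite{GKS}]\label{lem:lifted}
For every $0<\gamma<1$ there is $0<\delta<1$ such that the following holds for all large $\sigma$. In time $Q^{O(1)}$ one can compute a basis of an $\GF$-linear space $\CC_1$ of words $\GF^8\to\GF$, of dimension at least $(1-\gamma)Q^8$, whose restrictions to every line are given by polynomials in $t$ of degree less than $(1-\delta)Q$.
\end{lemma}
\begin{proof}
Choose an integer $z$ with $(1-2^{-32})^z\leq\gamma$, and put $\delta=2^{-4z}$. Divide the $4z$ most significant of $\sigma$ bit positions into $z$ windows of four consecutive bits. Let $\CC_1$ be spanned by the monomials $\prod_{i=1}^8X_i^{d_i}$, $0\leq d_i<Q$, for which there is a window in which all eight exponents have only zeros. These monomials are linearly independent as functions, and there are at least $(1-\gamma)Q^8$ of them.

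Consider such a monomial, with the window formed by the bits $j,\dots,j+3$. In characteristic two, $(a_i+tb_i)^{d_i}$ contains only powers $t^{e_i}$ for which every $1$-bit of $e_i$ is a $1$-bit of $d_i$. Thus $e_i=2^{j+4}h_i+l_i$ with $0\leq l_i<2^j$. Write $\sum_i2^{j+4}h_i=h'Q+2^{j+4}h$ with $0\leq h'\leq7$ and $0\leq2^{j+4}h<Q$. Since $t^Q=t$ on $\GF$, the power $t^{e_1+\dots+e_8}$ is the same function as the power with exponent
\[ 2^{j+4}h+h'+\sum_il_i\leq Q-2^{j+4}+7+8(2^j-1)<Q-2^{j+3}\leq(1-\delta)Q. \qedhere\]
\end{proof}

The following lemma is the main step. Its sampling argument follows \cite{GGR,HRW}. The usual guarantee of local list recovery concerns codewords that fit almost everywhere, and it allows a probability of error. We need a conclusion without error for \emph{every} codeword, even if it fits only on the few positions that are inspected.

\begin{lemma}\label{lem:code}
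For all $0<\beta<1$ and $C\geq1$ there is a constant $K$ such that the following holds for all large $N$. In time $2^{O(N^{0.3})}$ one can compute integers $\sigma=O(\log N)$ and $n$ with $N\leq\sigma n\leq(1+\beta)N$, and an $\GF_2$-linear map $\Enc:\GF_2^N\to\GF^n$, with this property.

For every list assignment of total weight at most $Cn$, there are sets $J_1,\dots,J_N\subseteq[n]$, each of weight at most $KN^{1/4}$, and vectors $y^1,\dots,y^K\in\GF_2^N$ such that every $x\in\GF_2^N$ has an index $i\in[K]$ with
\[ x_v=y^i_v\quad\text{for all $v\in[N]$ for which $\Enc(x)$ fits on $J_v$.} \]
\end{lemma}
\begin{proof}
\emph{The encoding.} Let $\gamma=\beta/40$, and let $\sigma$ be the largest integer with $\sigma Q^8\leq\beta N/2$, where $Q=2^\sigma$. Then $\sigma Q^8>\beta N/1024$ and $Q^2\leq N^{1/4}$. Take $\CC_0$, $\CC_1$, and $\delta$ from Lemmas~\ref{lem:inner} and~\ref{lem:lifted}. A \emph{$j$-line} is a line in $\GF^8$ along which only the $j$-th coordinate varies. We identify it with $\GF$ through that coordinate. Let $\CC$ consist of the words in $\CC_1$ whose restriction to every $j$-line, $j\in[8]$, lies in $\CC_0$. The codimension of $\CC$ over $\GF_2$ is at most
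\[ \gamma\sigma Q^8+8Q^7\lceil\gamma\sigma Q\rceil\leq(\beta/4)\sigma Q^8. \]
As positions take $z=\lceil N/((1-\beta/4)\sigma Q^8)\rceil\leq2048/\beta$ disjoint copies of $\GF^8$, called \emph{grids}. Then $n=zQ^8$ satisfies
\[ N\leq\sigma n\leq N/(1-\beta/4)+\beta N/2\leq(1+\beta)N. \]
The words that lie in $\CC$ on every grid form a space of dimension at least $N$ over $\GF_2$. Gaussian elimination gives a linear map $\Enc$ into this space such that each $x_v$ appears as a fixed bit of the symbol of $\Enc(x)$ at a fixed position $p_v$. All this takes time $2^{O(\sigma^2Q^2)}\leq2^{O(N^{0.3})}$.

\emph{Good points.} Fix a list assignment and a grid. The weight of the grid is at most $C'Q^8$, where $C'=2048C/\beta$. Put $\eta=\delta/2$. For $j=8,7,\dots,1$ define in turn
\[ R_j=\prod_{i=j+1}^8s_i,\qquad w_j=\lceil16C'R_j/\eta\rceil,\qquad K_j=2^{\lceil8w_j/\gamma\rceil}, \]
and an integer $s_j\geq1$ with $K_j^2(1-\gamma/2)^{s_j}\leq\eta/(16R_j)$. These constants depend only on $\beta$ and $C$, so $w_j\leq\sigma$ for large $N$.

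Let $S_j$ be a sequence of $s_j$ elements of $\GF$, for $j\in[8]$. A $j$-line is \emph{good} if its weight is at most $w_jQ$ and any two distinct words of $\CC_0$ that fit on it differ at an element of $S_j$. For a point $a\in\GF^8$ and $0\leq j\leq8$, let
\[ P_j(a)=\{a_1\}\times\dots\times\{a_j\}\times S_{j+1}\times\dots\times S_8. \]
For $j\geq1$, let $\Lambda_j(a)$ be the set of the at most $R_j$ many $j$-lines that meet $P_j(a)$. The point $a$ is \emph{good} if all lines in $\Lambda_1(a)\cup\dots\cup\Lambda_8(a)$ are good, and \emph{bad} otherwise.

Choose $a$ and all entries of $S_1,\dots,S_8$ independently and uniformly. A line in $\Lambda_j(a)$ is specified by one index into each of $S_{j+1},\dots,S_8$. For fixed indices, it is a uniformly random $j$-line and is independent of $S_j$. By Markov's inequality, its weight exceeds $w_jQ$ with probability at most $C'/w_j\leq\eta/(16R_j)$. If its weight is at most $w_jQ$, then by Lemma~\ref{lem:inner} at most $K_j$ words of $\CC_0$ fit on it, and two of them agree on $S_j$ with probability at most $K_j^2(1-\gamma/2)^{s_j}\leq\eta/(16R_j)$. Summing over all $j$ and all indices, $a$ is bad with probability at most $\eta$. We can therefore fix $S_1,\dots,S_8$ so that at most $\eta Q^8$ points are bad.

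\emph{Determining the symbol at a good point.} The sets $P=P_0(a)$ and $\Lambda_1=\Lambda_1(a)$ do not depend on $a$. The lines of $\Lambda_1$ cover $P$, and they are good because a good point exists. For a good point $a$, let $I(a)$ be the union of the lines in $\Lambda_1(a)\cup\dots\cup\Lambda_8(a)$. Its weight is $O(Q)$.

Suppose that $f,f'\in\CC$ both fit on $I(a)$ and agree on $P$. We show by induction on $j$ that they agree on $P_j(a)$. On a line of $\Lambda_j(a)$, the points with $j$-th coordinate in $S_j$ belong to $P_{j-1}(a)$, so $f$ and $f'$ agree there. As the line is good, they agree on all of it. These lines cover $P_j(a)$. For $j=8$ we obtain $f(a)=f'(a)$.

\emph{Determining the symbol at any point.} Let $p$ be any point of the grid. There are at least $Q^7$ lines through $p$, and they are disjoint apart from $p$. One of them therefore contains at most $\eta Q$ bad points other than $p$, and so at least $Q-1-\eta Q\geq(1-\delta)Q$ good points. Let $I^*(p)$ be the union of the sets $I(a)$ over the good points $a$ of this line. Its weight is $O(Q^2)$. We claim:
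\begin{equation}\label{eq:det}
\text{if $f,f'\in\CC$ both fit on $I^*(p)$ and agree on $P$, then $f(p)=f'(p)$.}
\end{equation}
Indeed, $f$ and $f'$ agree on at least $(1-\delta)Q$ points of the line. By Lemma~\ref{lem:lifted}, they agree on the whole line.

\emph{The sets and vectors.} Carry out the above in every grid. Let $P^*$ be the union of the sets $P$, and let $J_0$ be the union of the lines in $\Lambda_1$, over all grids. Put $J_v=J_0\cup I^*(p_v)$, which has weight $O(N^{1/4})$. The encodings that fit on $J_0$ have at most $K_1^{zR_1}=O(1)$ different restrictions to $P^*$. For each such restriction $\pi$ define a vector $y^\pi$ as follows. If there is an $x$ such that $\Enc(x)$ extends $\pi$ and fits on $J_v$, let $y^\pi_v=x_v$. By \eqref{eq:det}, this value does not depend on $x$. If there is no such $x$, let $y^\pi_v=0$.

Choose $K$ large enough, and let $y^1,\dots,y^K$ be the vectors $y^\pi$, padded with zero vectors. Now let $x$ be arbitrary. If $\Enc(x)$ does not fit on $J_0$, it fits on no $J_v$, and any index works. Otherwise $y^\pi$ has the required property, where $\pi$ is the restriction of $\Enc(x)$ to $P^*$.
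\end{proof}

One falsified clause for each of the $K$ vectors now refutes all assignments at once.

\begin{lemma}\label{lem:refute}
Let $\beta$, $C$, and $\Enc$ be as in Lemma~\ref{lem:code}, and let $\phi$ be a CNF formula with $N$ variables and width at most $N^{1/5}$. In time $2^{o(\sqrt N)}$ one can compute a collection $\mathcal R$ of pairs $(J,(L_p)_{p\in J})$, with $J\subseteq[n]$ and $L_p\subseteq\GF$, such that:
\begin{enumerate}[(1)]
\item If $x$ satisfies $\phi$, then for every pair in $\mathcal R$ there is a $p\in J$ with $\Enc(x)(p)\notin L_p$.
\item If $\phi$ is unsatisfiable, then every list assignment of total weight at most $Cn$ has a restriction that belongs to $\mathcal R$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put a pair into $\mathcal R$ if its weight is at most $K^2N^{0.45}$ and there are clauses $D_1,\dots,D_K$ of $\phi$ such that every $x$ whose encoding fits on $J$ falsifies one of them. Then (1) holds.

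There are $2^{O(N^{0.45}\log N)}$ choices for the pair and the clauses. To check one choice, enumerate a symbol from every list $L_p$, $p\in J$, and an assignment of the at most $KN^{1/5}$ variables of $D_1,\dots,D_K$ that satisfies these clauses. In each of the $2^{O(N^{0.45})}$ cases, the existence of an $x$ with these symbols and values is a linear system over $\GF_2$. The choice is valid if none of the systems has a solution. This gives the running time.

For (2), take the sets $J_v$ and the vectors $y^i$ from Lemma~\ref{lem:code}. Each $y^i$ falsifies some clause $D_i$. Let $J$ be the union of the sets $J_v$ over all variables $v$ of $D_1,\dots,D_K$. Its weight is at most $KN^{1/5}\cdot KN^{1/4}=K^2N^{0.45}$. If $\Enc(x)$ fits on $J$, then $x$ agrees with some $y^i$ on all these variables, and so it falsifies $D_i$.
\end{proof}

\subsection{Optimality of the Trade-offs}\label{ssec:lower}

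We now combine the local refutations with the graded levels from Theorem~\ref{th:count}. In the next lemma, $b$ controls the gap and $a$ controls the number of features from which each literal is chosen.

\begin{lemma}\label{lem:reduction}
Fix an integer $\ell\geq1$ and rationals $a,b\geq0$ and $0<\beta<1$. Let $\phi$ be a CNF formula with $N$ variables and width at most $N^{1/5}$, where $N$ is large, and let $k$ be the least positive integer with $\ell(a+\frac12)k^2\geq(1+\beta)N$. In time $2^{O(\sqrt N)}$ one can construct a unanimity ensemble of $\ell$ ordered DTs with
\[ \mu\leq(1+a+b+o(1))k \]
such that, for class $1$, we have $\opt\leq\ell k$ if $\phi$ is satisfiable and $\opt>(1+b)\ell k$ otherwise.
\end{lemma}
\begin{proof}
Note that $k=\Theta(\sqrt N)$. Apply Lemmas~\ref{lem:code} and~\ref{lem:refute} with $C=6(1+b)$. Partition the positions into possibly empty \emph{blocks} $B_{i,j}$, for $i\in[\ell]$ and $j\in[k]$, with $|B_{i,j}|\leq\lceil(ak+j)/\sigma\rceil$. This is possible because
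\[ \sum_{i,j}(ak+j)\geq\ell(a+\tfrac12)k^2\geq\sigma n. \]
Let $W_{i,j}$ be the set of all maps $B_{i,j}\to\GF$, so that $|W_{i,j}|\leq2^{ak+j+\sigma}$. Let $U$ be the disjoint union of the sets $W_{i,j}$. For every pair $(J,(L_p)_{p\in J})$ in $\mathcal R$, the family $\HH$ contains the set
\[ \{\,\omega\in U:\omega(p)\notin L_p\text{ for some $p\in J$ in the block of $\omega$}\,\}. \]
We have $|\HH|\leq2^{o(k)}$ and $|U|\leq\ell\,2^{ak+k+\sigma+1}$.

Put $g=\lceil bk\rceil$ and $h=k+g$. Let $\TT_i$ be the tree of Lemma~\ref{lem:selector} for the family that consists of $W_{i,1},\dots,W_{i,k}$ and all members of $\HH$. Here $W_{i,j}$ has level $h+1-j$, and the members of $\HH$ have level $g$. The trees share the features in $U$ and have disjoint sets of selectors. The size of $\TT_i$ is at most
\[ 2^{h+1}(k+|\HH|)+k\,2^{h+1+ak+\sigma}+2^g|\HH||U|\leq2^{(1+a+b+o(1))k}. \]
This proves the bounds on $\mu$ and on the running time.

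Suppose that $x$ satisfies $\phi$. The restrictions of $\Enc(x)$ to the blocks are $\ell k$ elements of $U$. They hit every $W_{i,j}$ and, by Lemma~\ref{lem:refute}(1), every member of $\HH$. Setting them to $1$ forces all trees to output $1$. Hence $\opt\leq\ell k$.

Now suppose that $\phi$ is unsatisfiable, and assume for a contradiction that $\tau$ is an explanation with $|\tau|\leq\ell h$. Let $X\subseteq U$ be the set of elements that $\tau$ sets to $1$. Let $L_p$ be the set of symbols $\omega(p)$, over all $\omega\in X$ whose block contains $p$. Then
\[ \sum_p|L_p|\leq\ell h\Bigl(\frac{(a+1)k}{\sigma}+1\Bigr)=(1+o(1))(1+b)(1+\beta)\,\frac{a+1}{a+\frac12}\cdot\frac N\sigma\leq(4+o(1))(1+b)n. \]
So the total weight is at most $Cn$. By Lemma~\ref{lem:refute}(2), a restriction of this list assignment belongs to $\mathcal R$. The corresponding member of $\HH$ is disjoint from $X$.

Fix $i\in[\ell]$. Let $j$ be the least index with $X\cap W_{i,j}=\emptyset$, or $j=k+1$ if there is none. In both cases the family of $\TT_i$ has a member of level $h+1-j$ that is disjoint from $X$. As $\tau$ is an explanation w.r.t.\ $\TT_i$, it assigns at least $h+2-j$ selectors of $\TT_i$. It also assigns at least $j-1$ features in $W_{i,1}\cup\dots\cup W_{i,k}$. These $h+1$ features are different for different $i$. Hence $|\tau|\geq\ell(h+1)$, a contradiction. We conclude that $\opt>\ell h\geq(1+b)\ell k$.
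\end{proof}

It remains to choose $a$ and $b$ and to remove the restriction on the width.

\begin{theorem}\label{th:lower}
Fix $\ell\geq1$ and $\lambda>0$. Suppose that unanimity ensembles of $\ell$ ordered DTs admit an algorithm with
\begin{enumerate}[(1)]
\item ratio $r$ and running time $m^{\lambda\ell\mu/(4r-2)+O(1)}$, for some $r\geq1$, or
\item additive error $\alpha\ell\mu$ and running time $m^{\lambda\ell(1-\alpha)^2\mu/2+O(1)}$, for some $0\leq\alpha<1$.
\end{enumerate}
Then, for every $\varepsilon>0$, satisfiability of CNF formulas with $N$ variables and at most $2^{N^{1/6}}$ clauses of arbitrary width can be decided in time $O(2^{(\lambda+\varepsilon)N})$. In particular, $\lambda\geq\theta$.
\end{theorem}
\begin{proof}
We first reduce the width to $w=\lfloor N^{1/5}\rfloor$ by Schuler's branching \cite{Schuler}. Let $M$ be the number of clauses, and delete tautological clauses. While some clause has more than $w$ literals, pick $w$ of them and branch. Either replace the clause by the disjunction of these literals, or set them all to false and simplify. The formula is satisfiable if and only if one of the two new formulas is. A sequence of branchings has at most $M$ steps of the first kind and at most $N/w$ steps of the second kind, and it is determined by the positions of the latter. We obtain at most $(M+N+1)^{N/w}=2^{o(N)}$ formulas of width at most $w$, which we regard as formulas on all $N$ variables.

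To each of them apply Lemma~\ref{lem:reduction}, run the assumed algorithm, and accept if it returns an explanation of size at most $(1+b)\ell k$. An unsatisfiable formula is never accepted. Recall that
\[ \ell k^2=(1+\beta+o(1))\,\frac{2N}{1+2a}. \]

In case (1), let $a=b\geq r-1$. For a satisfiable formula, the algorithm returns at most $r\ell k\leq(1+b)\ell k$ literals. The logarithm of its running time is at most
\[ \frac{\lambda(1+2b+o(1))^2\,\ell k^2}{4r-2}=\Bigl(\lambda(1+\beta)\,\frac{1+2b}{2r-1}+o(1)\Bigr)N. \]

In case (2), let $a=0$ and $b>\alpha/(1-\alpha)$. Then $\alpha(1+b)<b$, so $\alpha\mu\leq bk$ for large $N$. For a satisfiable formula, the algorithm again returns at most $(1+b)\ell k$ literals. The logarithm of its running time is at most
\[ \frac{\lambda(1-\alpha)^2(1+b+o(1))^2\,\ell k^2}{2}=\bigl(\lambda(1+\beta)(1-\alpha)^2(1+b)^2+o(1)\bigr)N. \]

Choose $\beta$ small and $b$ close to $r-1$ or to $\alpha/(1-\alpha)$, respectively. Then the coefficient of $N$ is at most $\lambda+\varepsilon/2$ for large $N$. All other steps contribute a factor $2^{o(N)}$.
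\end{proof}

Theorems~\ref{th:upper} and~\ref{th:lower} together give our main result.

\begin{corollary}
Under CNF-SETH, the coefficients $\ell/(4r-2)$ and $\ell(1-\alpha)^2/2$ in Theorem~\ref{th:upper} are optimal for all fixed $\ell\geq1$, $r\geq1$, and $0\leq\alpha<1$. If only $\theta>0$, then no algorithm with running time $m^{o(\log m)}$ achieves a constant ratio or additive error $\alpha\log m$, even for a single ordered DT.
\end{corollary}

\section{Conclusion}

Under standard assumptions, smallest global explanations of decision trees lie strictly between polynomial time and \cc{NP}-hardness. This separates them from smallest local abductive explanations of decision trees and from smallest global explanations of ordered binary decision diagrams, both of which are \cc{NP}-hard \cite{Barcelo,OPRS}. The entire trade-off has one cause: an additional literal in the explanation can halve the part of a tree that remains to be searched. Under CNF-SETH, no algorithm makes better use of it.

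Binary features are essential for the upper bounds. With values in $\{0,1,2\}$ and threshold tests, a tree can first reject all examples in which one of $x_1,\dots,x_N$ equals $2$, then let selectors pick a clause of a given formula, and finally evaluate this clause. An explanation for class $1$ must fix every $x_i$ to $0$ or $1$. So one of size $N$ exists exactly if the formula is satisfiable, and the problem becomes \cc{NP}-hard.

Two questions remain open. For majority ensembles of $\ell\geq3$ trees, our results place the optimal coefficient for the exact problem between $(\ell+1)/4$ and $\ell/2$ under CNF-SETH, and we do not know its value. We also do not know whether Theorem~\ref{th:lower} has a converse, that is, whether faster algorithms for CNF satisfiability would give faster algorithms for explanations.

\begin{thebibliography}{99}

\bibitem{Barcelo} P. Barcel\'o, M. Monet, J. P\'erez, and B. Subercaseaux. Model interpretability through the lens of computational complexity. \emph{Proc. NeurIPS 2020}.

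\bibitem{DF} R. G. Downey and M. R. Fellows. \emph{Fundamentals of Parameterized Complexity}. Springer, 2013.

\bibitem{GGR} P. Gopalan, V. Guruswami, and P. Raghavendra. List decoding tensor products and interleaved codes. \emph{SIAM J. Comput.}, 40(5), 2011.

\bibitem{GKS} A. Guo, S. Kopparty, and M. Sudan. New affine-invariant codes from lifting. \emph{Proc. ITCS 2013}.

\bibitem{GR} V. Guruswami and X. Ren. Almost optimal FPT inapproximability for $k$-SetCover. arXiv:2609.19685, 2026.

\bibitem{HRW} B. Hemenway, N. Ron-Zewi, and M. Wootters. Local list recovery of high-rate tensor codes \& applications. \emph{Proc. FOCS 2017}. arXiv:1706.03383.

\bibitem{KLM} Karthik C. S., B. Laekhanukit, and P. Manurangsi. On the parameterized complexity of approximating dominating set. \emph{J. ACM}, 66(5), 2019.

\bibitem{Lin} B. Lin. A simple gap-producing reduction for the parameterized set cover problem. \emph{Proc. ICALP 2019}.

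\bibitem{LRSW} B. Lin, X. Ren, Y. Sun, and X. Wang. Constant approximating parameterized $k$-SetCover is W[2]-hard. \emph{Proc. SODA 2023}. Numbering as in arXiv:2202.04377.

\bibitem{LZ} B. Lin and X. Zheng. Near-logarithmic inapproximability of parameterized set cover. arXiv:2609.19623, 2026.

\bibitem{Silva} J. Marques-Silva. Logic-based explainability in machine learning. \emph{Reasoning Web. Causality, Explanations and Declarative Knowledge}, pages 24--104, 2023.

\bibitem{OPRS} S. Ordyniak, G. Paesani, M. Rychlicki, and S. Szeider. Explaining decisions in ML models: a parameterized complexity analysis. \emph{Proc. KR 2024}. Full version on arXiv, July 2024.

\bibitem{PartI} S. Ordyniak, G. Paesani, M. Rychlicki, and S. Szeider. Explaining decisions in ML models: a parameterized complexity analysis (Part I). arXiv:2511.03545, 2025.

\bibitem{PY} C. H. Papadimitriou and M. Yannakakis. On limited nondeterminism and the complexity of the V-C dimension. \emph{J. Comput. Syst. Sci.}, 53(2), 1996.

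\bibitem{PW} M. P\u{a}tra\c{s}cu and R. Williams. On the possibility of faster SAT algorithms. \emph{Proc. SODA 2010}.

\bibitem{Schuler} R. Schuler. An algorithm for the satisfiability problem of formulas in conjunctive normal form. \emph{J. Algorithms}, 54(1), 2005.

\bibitem{Umans99} C. Umans. On the complexity and inapproximability of shortest implicant problems. \emph{Proc. ICALP 1999}.

\bibitem{Umans01} C. Umans. The minimum equivalent DNF problem and shortest implicants. \emph{J. Comput. Syst. Sci.}, 63(4), 2001.

\bibitem{ZP} V. V. Zyablov and M. S. Pinsker. List concatenated decoding. \emph{Problemy Peredachi Informatsii}, 17(4), 1981.

\end{thebibliography}
\end{document}
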